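# On the Limits of Transform Coding for the Gaussian Rate-Distortion-Perception Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how closely dithered transform codes can approach the rate-distortion-perception function (RDPF) of an $N$-dimensional Gaussian source, under mean squared error (MSE) distortion and a squared Wasserstein-2 constraint on the law of the whole reconstruction. Such a code applies an arbitrary nonlinear transform that does not see the common randomness, rounds the resulting $K$ latents with independent uniform dithers, entropy-codes them jointly, and decodes arbitrarily. We first consider a white source at a fixed positive rate per dimension with an active perception constraint. We prove that the RDPF is attained as $N\to\infty$ if and only if $K/N\to\infty$. Without the perception constraint, one latent suffices. For every covariance matrix, every $K$, and all distortion and perception levels, we then determine the optimal rate of these codes up to absolute multiplicative and additive constants. Lastly, in the "perfect realism" regime, we exhibit operating points where the RDPF is one nat, while the best such code with polynomially many latents needs order $\sqrt{N/\log N}$ nats.

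## I. Introduction

Rate-distortion theory describes the trade-off between the size of a compressed message and the accuracy of its reconstruction. The RDPF of Blau and Michaeli [2] adds the requirement that the reconstruction be distributed nearly like the source. With common randomness and unrestricted encoders, it is achievable up to a logarithmic overhead [3].

Serra, Stavrou, and Kountouris [1] computed the RDPF of a Gaussian vector, together with a realization $\hat X=AX+W$ that attains it (see also [4]). This realization consists of a fixed transform, independent Gaussian noise on each coordinate, and a second transform. Under perfect realism it follows an *adaptive water level*: unlike reverse water-filling, it keeps every source component, however weak.

A learned codec with universal quantization [5], [6] has almost the same form. Its transforms may be nonlinear and its noise is uniform, because uniform noise can be implemented by dithered rounding. One may therefore hope to improve the realization of [1] to an optimal code of this form by choosing good enough transforms. In the classical problem this is possible in principle, since a nonlinear transform can emulate any vector quantizer. We determine how far it is possible under a perception constraint.

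### A. Related Work

Dithered quantization goes back, in the form used here, to Ziv and to Zamir and Feder [7]. Li, Klejsa, and Kleijn [8] used it to preserve the source distribution, and Zhou and Tian [9] studied staggered scalar quantizers. Kobus, Theis, and Gündüz [10] approximated Gaussian channels by rotated dithered quantizers.

The closest works are those of Lei, Hassani, and Saeedi Bidokhti. They observed that trained transforms with scalar quantizers fail to find good vector quantizers [11], and proved that dithered lattices of growing dimension attain the Gaussian RDPF [12]. Cai, Chen, and Khisti [13] extended the latter result to limited common randomness. None of these results excludes an optimal code built from scalar quantizers and better transforms.

The converses for limited common randomness [14], [15] do not exclude one either, since a continuous dither is an unlimited resource. General channel simulation converses [16] give only a logarithmic redundancy. We know of no earlier converse that separates dithered transform codes with arbitrary transforms from the Gaussian RDPF by a positive rate per dimension.

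### B. Our Approach and Contributions

All results concern the codes of Definition 2, MSE distortion, and Wasserstein-2 perception. At perfect realism they apply to every divergence considered in [1], because the constraints then coincide.

- In Section III, we treat white sources. At perfect realism and every fixed positive rate per dimension, a code with $K=O(N)$ latents loses $\Omega(N)$ nats (Theorem 1). When the perception constraint is active, $K/N\to\infty$ is necessary and sufficient for asymptotic optimality (Theorem 2).
- In Section IV-A, we show that the correlations between the source components and a realistic reconstruction obey an $\ell^1$ bound, which has no counterpart in the RDPF (Theorem 3).
- In Section IV-B, we show that this bound is, up to absolute constants in the rate, the only additional obstruction for any covariance matrix (Theorem 4).
- In Section IV-C, we deduce limits on the adaptive water level and find the order of the low-rate loss for white sources.

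The proofs borrow Ball's Markov type inequality [19], the link between hypercontractivity and data processing [20], dyadic decompositions [21], entropy-increment arguments [22], and information-theoretic chaining [23], [24]. The construction for Theorem 2 is inspired by the Poisson functional representation [25]. We do not optimize constants.

### C. Notation

Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $x_+=\max(x,0)$, and $f\asymp g$ if $f/g$ lies between two positive absolute constants. The standard Gaussian law on $\mathbb R^N$ is $\gamma$.

The source is $X\sim\mathcal N(0,\Sigma)$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $\lambda_1\ge\dots\ge\lambda_N>0$. We put $\lambda_i=0$ for $i>N$. A superscript $\circ$ denotes whitening, as in $X^\circ=\Sigma^{-1/2}X$.

## II. Preliminaries on RDPF and Transform Codes

### A. RDPF

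**Definition 1 (RDPF).** $R(D,P)$ is the infimum of $I(X;\hat X)$ subject to $\mathbb E|X-\hat X|^2\le D$ and $W_2^2(p_X,p_{\hat X})\le P$. We write $D(R,P)$ for the infimum of the distortion at rate $R$ and perception level $P$.

For an observation $T$ of $X$, let $V=\mathbb E[X|T]$ and define the scalars
$$A=\mathbb E|V|^2,\qquad G=\max\{\mathbb E\langle X,Y\rangle:\ X-T-Y,\ Y\sim p_X\}.$$
Thus $\mathbb E|X-V|^2=\operatorname{Tr}\Sigma-A$ and $W_2^2(p_X,p_V)=\operatorname{Tr}\Sigma+A-2G$.

**Lemma 1** ([17, Theorems 1 and 3]; see also [18]). *The least distortion of a decoder that observes $T$ and meets perception level $P$ is*
$$F_P(A,G)=\operatorname{Tr}\Sigma-A+\Big(\sqrt{\operatorname{Tr}\Sigma+A-2G}-\sqrt P\Big)_+^2 .$$

The function $F_P$ is non-increasing in both arguments, since
$$F_P(A,G)=\sup_{0\le\theta<1}\Big\{(1+\theta)\operatorname{Tr}\Sigma-(1-\theta)A-2\theta G-\tfrac{\theta P}{1-\theta}\Big\}.$$

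Let $a_i^2=\mathbb E\big[\mathbb E[X_i^\circ|T]^2\big]$. Independence of the components and the scalar Gaussian rate-distortion bound give
$$\tfrac12\sum_i a_i^2\le-\tfrac12\sum_i\log(1-a_i^2)\le I(X;T).\tag{1}$$

### B. Transform Codes

**Definition 2 (Transform code).** A transform code with $K\ge1$ latents consists of:

1. an arbitrary, possibly stochastic, map from $X$ to $Z\in\mathbb R^K$;
2. a shared dither $U$, uniform on $[0,1)^K$ and independent of $(X,Z)$;
3. the message $M=\lfloor Z+U\rfloor$, rounded coordinatewise;
4. an arbitrary, possibly stochastic, map from $(M,U)$ to $\hat X$.

Its rate is $H(M|U)$. We write $R_K(D,P)$ and $D_K(R,P)$ for the infima of the rate and the distortion over these codes.

Since the rate is a joint entropy, our lower bounds hold for every entropy model. Throughout, we put $\Omega=(X,Z)$ and $T=M-U$. The vector $T$ determines $(M,U)$, and, as in [7],
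$$T=Z-\tilde U,\qquad H(M|U)=I(\Omega;T),\tag{2}$$
where $\tilde U$ is uniform on $[0,1)^K$ and independent of $\Omega$. In particular, $R_K(D,P)\ge R(D,P)$.

**Remark 1 (On Definition 2).** An integer-valued latent is transmitted unchanged. Hence $K=1$ already includes every code without common randomness, and asymptotically attains Shannon's rate-distortion function. Block coding is included by enlarging $N$, with the perception constraint imposed on the whole block. We make no claim about per-letter perception constraints.

## III. Transform Coding for White Gaussian Sources

In this section, $\Sigma=I$. Fix a rate $r>0$ per dimension and let $\rho=\sqrt{1-e^{-2r}}$. By (1) and Jensen's inequality, any observation with $I(X;T)\le Nr$ has $A\le N\rho^2$ and $G\le\sqrt{NA}\le N\rho$. The Gaussian test channel attains both bounds, so
$$\tfrac1N D(Nr,Np)=d(r,p):=1-\rho^2+(1-\rho-\sqrt p)_+^2 .$$
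This is the scalar solution of [18] and [1, Lemma 1]. The perception constraint is active when $\sqrt p<1-\rho$.

**Theorem 1 (A gap at every rate).** *Let $\Sigma=I$ and $D=2N(1-\rho)$, so that $R(D,0)=Nr$. For all $N$ and $K$,*
$$R_K(D,0)\ge Nr\Big(1+\frac{e^{-2r}}{12n^2}\Big),\qquad n=\Big\lceil e^{2r}\Big(\frac{32K}{Nr}\Big)^2\Big\rceil .\tag{3}$$

*Proof:* See Appendix B.

The proof compares two speeds of estimation. From $n$ independently dithered messages, each latent can be located to within order $1/n$. A nearly optimal code, however, behaves like a Gaussian channel, and so locates the source coordinates only to within order $1/\sqrt n$. Repeated posterior resampling would then forget the source while barely moving its latents, which is impossible.

The next theorem shows that $K$ proportional to $N$ is exactly the range in which a gap persists.

**Theorem 2 (Threshold for optimality).** *Let $\Sigma=I$, $r>0$, and $0\le\sqrt p<1-\rho$. For any sequence $K_N$,*
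$$\tfrac1N D_{K_N}(Nr,Np)\to d(r,p)\quad\Longleftrightarrow\quad K_N/N\to\infty .$$

*Proof:* See Appendix C.

**Remark 2.** For fixed $r$ and $K\ge N$, the gap in (3) is of order $(N/K)^4$ per dimension. We do not claim that this exponent is sharp.

## IV. Transform Coding for General Gaussian Vectors

### A. A Generic Bound on Correlations

For $R>0$, define
$$\mu_K(R)=R\sqrt{\log(e+K/R)} .$$
Concavity gives $\log(e+x/c)\ge c^{-1}\log(e+x)$ for $c\ge1$. Hence
$$\mu_K(cR)\ge\sqrt c\,\mu_K(R),\qquad c\ge1.\tag{4}$$

**Theorem 3 ($\ell^1$ bound).** *Let $\Sigma\succ0$ be arbitrary. If a transform code with $K$ latents and rate at most $R$ has output $Y\sim p_X$, then*
$$\sum_{i=1}^N\big|\mathbb E[X_i^\circ Y_i^\circ]\big|\le C_0\,\mu_K(R),\qquad C_0=900 .$$

*Proof:* See Appendix D.

The right-hand side does not depend on $N$. In contrast, the mutual information constraint controls only the squares of small correlations, and allows their sum to be of order $\sqrt{NR}$ when $R\le N$.

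### B. Application to the Optimal Rate

Let $\mathcal B(R)=\{\boldsymbol\rho\in[0,1)^N:-\frac12\sum_i\log(1-\rho_i^2)\le R\}$, and define
$$A(R)=\max_{\boldsymbol\rho\in\mathcal B(R)}\sum_i\lambda_i\rho_i^2,\qquad 
G_K(R)=\max_{\substack{\boldsymbol\rho\in\mathcal B(R)\\ \sum_i\rho_i\le\mu_K(R)}}\sum_i\lambda_i\rho_i .$$
The first problem is classical reverse water-filling. The second is the perfect realism problem of [1] with one additional linear constraint. Put
$$D_K^*(R,P)=F_P\big(A(R),G_K(R)\big).$$
This is well defined, since $\operatorname{Tr}\Sigma+A(R)-2G_K(R)\ge\sum_i\lambda_i(1-\rho_i)^2$ at the maximizer of $G_K(R)$.

**Theorem 4 (Characterization up to constants).** *For all $\Sigma\succ0$, $K\ge1$, $R>0$, and $P\ge0$,*
$$D_K(R,P)\ge D_K^*(C_0^2R,P)\qquad\text{and}\qquad D_K(350R+3,P)\le D_K^*(R,P).$$

*Proof:* See Appendix E.

**Remark 3.** The assumption that the transform does not see the common randomness is essential. Shared random signs at its input already suffice to reach distortion $D(R,P)$ at rate $350R+3$, as shown at the end of Appendix E.

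### C. The "Perfect Realism" Regime

At $P=0$, the solution in [1, Corollary 3] has correlations
$$\rho_i=\frac{\sqrt{1+16s_1^2\lambda_i^2}-1}{4s_1\lambda_i},$$
where $s_1$ is a Lagrange multiplier. A weak component receives correlation about $2s_1\lambda_i$ for a rate of only about $2s_1^2\lambda_i^2$. This quadratic cost is why the adaptive water level keeps every component. Theorem 3 shows that transform codes pay a nearly linear cost instead.

**Corollary 1.** *For every $\Sigma\succ0$, with $m=\lceil C_0\mu_K(R)\rceil$,*
$$D_K(R,0)\ge2\sum_{i>m}\lambda_i .$$

*Proof:* The distortion is $2\sum_i\lambda_i(1-\rho_i)$, where $|\rho_i|\le1$ and $\sum_i|\rho_i|\le m$. ∎

Thus no transform code does better than reproducing $m$ principal components exactly and drawing all the others independently of the source.

**Corollary 2.** *Let $\Sigma=I$, $K\ge N$, and $D=2N(1-\rho)$, where $0<\rho\le\frac12$ and $R(D,0)\ge1$. Then*
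$$\frac{R_K(D,0)}{R(D,0)}\asymp1+\frac{1}{\rho\sqrt{\log\big(K/(N\rho)\big)}} .$$

*Proof:* Here $D_K^*(R,0)=2N-2\min\{N\sqrt{1-e^{-2R/N}},\mu_K(R)\}$. Theorem 4 therefore gives $R_K(D,0)\asymp\max\{R(D,0),\mu_K^{-1}(N\rho)\}$. Put $x=K/(N\rho)\ge2$. Substitution shows that $\mu_K(N\rho/\sqrt{\log x})\asymp N\rho$, so (4) gives $\mu_K^{-1}(N\rho)\asymp N\rho/\sqrt{\log x}$. Finally, $R(D,0)\asymp N\rho^2$. ∎

## V. Examples

Both examples follow from Corollary 2, with $\Sigma=I$ and $P=0$.

**Example 1 (Low rate per dimension).** Let $R(D,0)=Nr$ with $1/N\le r\le0.1$. The best code with $K=N$ exceeds the RDPF by a factor of order $1/\sqrt{r\log(1/r)}$. This factor stays bounded as $r\to0$ if and only if the number of latents is raised to $K\ge Ne^{c/r}$ for some $c>0$.

**Example 2 (One nat).** Let $R(D,0)=1$ and $K=N^c$ for a fixed integer $c\ge1$. An unrestricted code needs $O(1)$ nats [3]. The best transform code needs $\Theta(\sqrt{N/\log N})$ nats.

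## Appendix A: Useful Results

We use the following standard facts.

- *Donsker–Varadhan.* $D_{KL}(p\|q)=\sup_g\{\mathbb E_pg-\log\mathbb E_qe^g\}$, over bounded measurable $g$.
- *Hypercontractivity* [26]. If $X,Y\sim\gamma$ are jointly Gaussian with cross-covariance $\rho I$, then $\|\mathbb E[f(Y)|X]\|_2\le\|f(Y)\|_{1+\rho^2}$.
- *I-MMSE* [27]. If $V$ is square integrable and $\xi\sim\gamma$ is independent of $V$, then $I(V;sV+\xi)=\frac12\int_0^{s^2}\operatorname{mmse}(t)\,dt$. Here $\operatorname{mmse}(t)$, the least MSE in estimating $V$ from $\sqrt t\,V+\xi$, is non-increasing.
- *Transport inequality* [28]. For $q=\mathcal N(0,\sigma^2I)$, we have $W_2^2(p,q)\le2\sigma^2D_{KL}(p\|q)$.

For square-integrable $V$, define
$$\mathcal J(V)=\int_0^\infty I(V;sV+\xi)\,\frac{ds}{s^2}.$$
Part (i) of the next lemma is a chaining bound of the kind found in [23], [24]. We include a proof for completeness.

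**Lemma 2.**

*(i) For any coupling of $V$ with $Y\sim\gamma$, we have $\mathbb E\langle V,Y\rangle\le8\mathcal J(V)$.*

*(ii) If $V=v(W)$ for a discrete $W$ with mass function $p$, then for every fixed $v_0$,*
$$\mathcal J(V)\le\mathbb E\Big[|V-v_0|\sqrt{2\log(e/p(W))}\Big].$$

*Proof:* (i) Let $B$ be a Brownian motion independent of $(V,Y)$, and let $O_j=V+B(4^{-j})$ for $j\in\mathbb Z$. Then $(V,Y)-O_{j+1}-O_j$ is a Markov chain. Put $V_j=\mathbb E[V|O_j]$, $Y_j=\mathbb E[Y|O_j]$, and $I_j=I(V;O_j)$.

The I-MMSE relation gives $\mathbb E|V-V_j|^2\le2\cdot4^{-j}I_j$, and (1) gives $\mathbb E|Y_j|^2\le2I_j$. The quantity $\mathbb E\langle V_j,Y\rangle=\mathbb E\langle V,Y_j\rangle$ tends to $0$ as $j\to-\infty$ and to $\mathbb E\langle V,Y\rangle$ as $j\to\infty$. By Cauchy–Schwarz,
$$\mathbb E\langle V,Y\rangle=\sum_j\mathbb E\langle V_{j+1}-V_j,Y_{j+1}\rangle\le\sum_j2^{1-j}I_{j+1}=4\sum_j2^{-j}I_j .$$
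The interval $[2^j,2^{j+1}]$ contributes at least $2^{-j-1}I_j$ to $\mathcal J(V)$, which proves (i).

(ii) Fix $s$ and a set $\mathcal A$ of values of $W$. Bound the mutual information by the average divergence from the reference law
$$\sum_{w\in\mathcal A}p(w)\,\mathcal N(sv(w),I)+p(\mathcal A^c)\,\mathcal N(sv_0,I).$$
For $w\in\mathcal A$, the divergence is at most $\log(1/p(w))$. For $w\notin\mathcal A$, it is at most $\frac{s^2}2|v(w)-v_0|^2-\log p(\mathcal A^c)$. Since $-p(\mathcal A^c)\log p(\mathcal A^c)\le p(\mathcal A)$, the best choice of $\mathcal A$ gives
$$I(V;sV+\xi)\le\mathbb E\min\Big\{\log\frac e{p(W)},\ \frac{s^2}2|V-v_0|^2\Big\}.$$
Now use $\int_0^\infty\min\{\ell,s^2x^2/2\}\,s^{-2}ds=x\sqrt{2\ell}$. ∎

## Appendix B: Proof of Theorem 1

Consider a code of finite rate $R$ with output $Y\sim\gamma$ and $\mathbb E\langle X,Y\rangle\ge N\rho$. Replacing $Y$ by $\theta Y+\sqrt{1-\theta^2}\,\xi$ for a suitable $\theta$, we may assume equality. Let $\mathcal E=R-Nr\ge0$ and $\tau=1-\rho^2=e^{-2r}$.

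**Step 1: The excess rate is a divergence.** Let $Q(\cdot|x)=\mathcal N(\rho x,\tau I)$. Define a reference channel $\tilde Q$ from $\Omega$ to $(T,Y)$ by drawing $Y$ from $Q(\cdot|X)$ and then $T$ from $p_{T|Y}$. Its density with respect to $p_{T,Y}$ is $Q(y|x)/\gamma(y)$. Since $\mathbb E|Y-\rho X|^2=N\tau$,
$$\mathbb E\,D_{KL}\big(p_{T,Y|\Omega}\,\|\,\tilde Q(\cdot|X)\big)=I(\Omega;T,Y)-\mathbb E\log\frac{Q(Y|X)}{\gamma(Y)}=R-Nr=\mathcal E .\tag{5}$$

**Step 2: Contraction of information.** Let $\mathbf T$ consist of $n$ copies of $(T,Y)$ that are conditionally independent given $\Omega$. We claim that every Markov chain $O-\Omega-\mathbf T$ satisfies
$$I(O;\mathbf T)\le\Big(1-\frac\tau{2n}\Big)I(O;\Omega)+2n\mathcal E .\tag{6}$$

Under $\tilde Q^{\otimes n}$, the sum of the $n$ copies of $Y$ is sufficient for $X$. After normalization, it is standard Gaussian and has correlation $\rho_n$ with $X$, where
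$$1-\rho_n^2=\frac{\tau}{n\rho^2+\tau}\ge\frac\tau n .$$
Let $q=1+\rho_n^2$, and let $\nu$ be the output law of $\tilde Q^{\otimes n}$. Hypercontractivity and Jensen's inequality give $\|\tilde Q^{\otimes n}f\|_{L^2(\gamma)}\le\|f\|_{L^q(\nu)}$.

Let $g(o,\mathbf t)$ be bounded. Apply Donsker–Varadhan first conditionally on $(O,\Omega)$, using (5), and then conditionally on $O$:
$$\begin{aligned}\mathbb E\,g(O,\mathbf T)&\le n\mathcal E+\mathbb E\log\big(\tilde Q^{\otimes n}e^{g(O,\cdot)}\big)(X)\\
&\le n\mathcal E+\tfrac12I(O;X)+\mathbb E\log\big\|\tilde Q^{\otimes n}e^{g(O,\cdot)}\big\|_{L^2(\gamma)}\\
&\le n\mathcal E+\tfrac12I(O;\Omega)+\tfrac1q\log\mathbb E_{p_O\otimes\nu}\,e^{qg}.\end{aligned}$$
Multiplying by $q$ and optimizing over $g$ yields
$$I(O;\mathbf T)\le D_{KL}(p_{O,\mathbf T}\|p_O\otimes\nu)\le qn\mathcal E+\tfrac q2I(O;\Omega).$$
Since $q\le2-\tau/n$, this proves (6).

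**Step 3: A resampling chain.** Start with $\Omega_0\sim p_\Omega$. Given $\Omega_j=(X_j,Z_j)$, draw $\mathbf T_j$ as above, and then draw $\Omega_{j+1}$ from the posterior $p_{\Omega|\mathbf T}(\cdot|\mathbf T_j)$. This chain is stationary. Its transition operator is self-adjoint with spectrum in $[0,1]$, being a conditional expectation composed with its adjoint.

Let $O=Z_0-\tilde U$ with fresh uniform noise $\tilde U$, so that $I(O;\Omega_0)=R$ by (2). Take $j=\lceil2n/\tau\rceil\le4n/\tau$. Iterating (6) and using data processing,
$$I(O;\Omega_j)\le\frac Re+\frac{4n^2\mathcal E}\tau .\tag{7}$$

**Step 4: The latents move slowly.** Fix a coordinate $k$, and let $t^*$ be the largest of the $n$ observations of that latent in $\mathbf T_0$. Both $Z_{0,k}-t^*$ and $Z_{1,k}-t^*$ are distributed as the minimum of $n$ uniform variables. They are nonnegative, with second moments at most $2/n^2$. Hence $\mathbb E(Z_{0,k}-Z_{1,k})^2\le4/n^2$.

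For bounded $f$, the spectral theorem and $1-x^j\le j(1-x)$ give Ball's inequality [19],
$$\mathbb E\big(f(\Omega_0)-f(\Omega_j)\big)^2\le j\,\mathbb E\big(f(\Omega_0)-f(\Omega_1)\big)^2 .$$
Apply it to the $k$th latent clipped to $[-L,L]$, and let $L\to\infty$. By Fatou's lemma, $\Delta_k=Z_{0,k}-Z_{j,k}$ satisfies $\mathbb E\Delta_k^2\le\sigma^2$, where $\sigma=2\sqrt j/n$.

Consider the density $\varphi(t)=(1+\sigma)^{-1}\exp\{-2\operatorname{dist}(t,[-1,0])/\sigma\}$. Given $\Delta_k$, the mean of $\operatorname{dist}(\Delta_k-\tilde U_k,[-1,0])$ is at most $\Delta_k^2/2$. Therefore
$$-\mathbb E\log\varphi(\Delta_k-\tilde U_k)\le\log(1+\sigma)+\sigma\le2\sigma .$$
Given $(\Omega_0,\Omega_j)$, the vector $O$ is uniform on a unit cube. Using $\prod_k\varphi(o_k-Z_{j,k})$ as a reference density, we obtain
$$R-I(O;\Omega_j)=I(O;\Omega_0|\Omega_j)\le2K\sigma\le\frac{8K}{\sqrt{n\tau}}\le\frac{Nr}4,\tag{8}$$
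where the last step uses the value of $n$ in (3).

Adding (7) and (8), and using $R\ge Nr$, gives $4n^2\mathcal E/\tau\ge(1-e^{-1}-\frac14)Nr\ge Nr/3$. This is (3). ∎

## Appendix C: Proof of Theorem 2

**Necessity.** Suppose that $K_N\le\kappa N$ along a subsequence. For rates near $r$, the integer $n$ in (3) is bounded in terms of $r$ and $\kappa$. Hence there is $r'<r$, independent of $N$, at which the right-hand side of (3) exceeds $Nr$.

Every code of rate at most $Nr$ then has $G\le N\rho'$, where $\rho'=\sqrt{1-e^{-2r'}}<\rho$. It also has $A\le N\rho^2$. By Lemma 1, its distortion per dimension is at least
$$1-\rho^2+\big(\sqrt{1+\rho^2-2\rho'}-\sqrt p\big)^2>d(r,p).$$

**Sufficiency.** Fix $s,\varepsilon>0$. We construct a code in some dimension $n$, with finitely many latents and a standard Gaussian output $Y$, such that
$$H(M|U)\le\tfrac n2\log(1+s)+\varepsilon n,\qquad\mathbb E\langle X,Y\rangle\ge n(1-\varepsilon)\sqrt{\tfrac s{1+s}} .\tag{9}$$

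This suffices. Choose $s$ with $\frac12\log(1+s)=r-\varepsilon$, apply the code to $\lfloor N/n\rfloor$ blocks, and fill the remaining outputs with independent Gaussians. Only $O(N)$ latents are used, and the others can be set to zero. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $G/N\to\rho$. Since $A\ge G^2/N$, Lemma 1 completes the argument.

*Construction.* We choose a large integer $J$, then a large $n$, then a fine cubic grid. Put $\sigma^2=J/s$. Let $\mathcal S$ be the set of grid points in a centered ball, and let $E$ be uniform on the union of the grid cubes centered at these points. By symmetry, we can scale the grid and the ball so that $E$ has mean zero and covariance $\sigma^2I$. As the grid is refined,
$$\theta:=D_{KL}\big(p_E\|\mathcal N(0,\sigma^2I)\big)=\tfrac n2\log(2\pi e\sigma^2)-h(E)$$
tends to its value for a ball, which is $O(\log n)$ by Stirling's formula. We may thus assume $\theta=O(\log n)$.

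Round each coordinate of $X$ toward zero onto the grid, and clip it to a large bounded range. This gives a finitely valued $\bar X$ with $|\bar X_i|\le|X_i|$ and $\mathbb E|\bar X-X|^2\le n/J$. For each of the finitely many grid points $y$ that can lie in $\bar X+\mathcal S$, use the latent
$$Z_y=\delta\,\mathbf 1\{y\in\bar X+\mathcal S\},\qquad\delta=1-e^{-J/|\mathcal S|}.$$
Call $y$ a *hit* if $M_y=1$. Given $X$, each point of $\bar X+\mathcal S$ is a hit independently with probability $\delta$.

The decoder replaces each hit by an independent number of copies, distributed as Poisson$(J/|\mathcal S|)$ conditioned to be positive. It perturbs each copy uniformly within its grid cube and orders the copies at random. The result is a list
$$O_j=\bar X+E_j,\qquad j=1,\dots,\nu,$$
where $\nu\sim\text{Poisson}(J)$, the $E_j$ are copies of $E$, and $X,\nu,E_1,E_2,\dots$ are independent. This list determines $M$.

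*Rate.* The Gaussian maximum entropy bound for the list, followed by Jensen's inequality, gives
$$I(X;M)\le\mathbb E\big[\tfrac n2\log(1+\nu/\sigma^2)+\nu\theta\big]\le\tfrac n2\log(1+s)+J\theta .$$
Each hit confines its dither to an interval of length $\delta$, so $I(M;U)\ge|\mathcal S|\,\delta\log(1/\delta)$. Also, $H(M|X)$ is $|\mathcal S|$ times the binary entropy of $\delta$. Therefore
$$H(M|U)=I(X;M)+H(M|X)-I(M;U)\le\tfrac n2\log(1+s)+J(\theta+1).$$
For large $n$, this is the first part of (9).

*Correlation.* By the transport inequality, there are i.i.d. pairs $(E_j,\xi_j)$ with $\xi_j\sim\mathcal N(0,\sigma^2I)$ and $\mathbb E|E_j-\xi_j|^2\le2\sigma^2\theta$. Put
$$\bar O=\frac1J\sum_{j\le\nu}O_j,\qquad O^*=X+\frac1J\sum_{j\le J}\xi_j\sim\mathcal N\big(0,(1+1/s)I\big).$$
Then
$$\bar O-O^*=\Big(\frac\nu J-1\Big)\bar X+(\bar X-X)+\frac1J\sum_{j\le\nu}(E_j-\xi_j)+\frac1J\Big(\sum_{j\le\nu}\xi_j-\sum_{j\le J}\xi_j\Big).$$
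The four terms have second moments at most $n/J$, $n/J$, $2\theta/s$, and $n/(s\sqrt J)$. For large $J$ and then large $n$, the difference has $L^2$ norm at most $\varepsilon\sqrt n/2$.

The decoder transports $\bar O$ optimally to a vector $Y'$ with the law of $O^*$. By the triangle inequality, $Y'$ is within $\varepsilon\sqrt n$ of $O^*$ in $L^2$. Since $\mathbb E\langle X,O^*\rangle=n$, the output $Y=\sqrt{s/(1+s)}\,Y'$ satisfies (9). ∎

## Appendix D: Proof of Theorem 3

After whitening and changing the signs of some output coordinates, it suffices to bound $\mathbb E\langle X,Y\rangle$ for $X,Y\sim\gamma$.

**Step 1: Discretizing the dither.** Let $b\ge1$ be the least integer with $\delta:=2^{1-b}\le(R/K)^2$. Since also $\delta\le1$,
$$K\sqrt\delta\le R,\qquad K\delta\le R,\qquad2+2b\le12\log(e+K/R).\tag{10}$$

The function $u\mapsto\lfloor Z_k+u\rfloor$ has at most one jump on $[0,1)$. Let $\mathcal I_k$ be the largest half-open dyadic interval of length at most $2^{-b}$ that contains $U_k$ and on which this function is constant. Write its length as $2^{-L_k}$. For $\ell\ge b$ we have $\Pr(L_k>\ell\,|\,\Omega)\le2^{-\ell}$, so $\mathbb E[L_k-b]\le\delta$.

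Put $W_k=(M_k,\mathcal I_k)$ and $W=(W_1,\dots,W_K)$. Two properties follow from the construction:

- Given $\Omega$, the $W_k$ are independent, and the realized value of $W_k$ has probability $2^{-L_k}$.
- Given $(\Omega,W)$, the dither is uniform on $\prod_k\mathcal I_k$. Hence $\Omega-W-(M,U)-Y$ is a Markov chain.

A nonnegative integer variable with mean $x$ has entropy at most $\log(1+x)+x\log(1+1/x)\le2\sqrt x$. Consequently,
$$I(\Omega;W)=H(W|U)\le H(M|U)+\sum_kH(L_k)\le R+2K\sqrt\delta\le3R .$$

**Step 2: Adding side information.** For a discrete function $S$ of $\Omega$ with finite entropy, define
$$\Phi(S)=\mathbb E\big|\mathbb E[X|W,S]\big|^2-4I(\Omega;W,S).$$
By (1), $\Phi(S)\le-2I(\Omega;W,S)\le0$. A constant $S$ has $\Phi(S)\ge-12R$. We can therefore fix $S$ with $\Phi(S)\ge-12R$ and $\Phi(S)\ge\sup\Phi-R/K$. With $V=\mathbb E[X|W,S]$, we obtain
$$I(\Omega;W,S)\le6R,\qquad\mathbb E|V|^2\le12R,\qquad\mathbb E\langle X,Y\rangle=\mathbb E\langle V,Y\rangle .\tag{11}$$
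For any other such function $S'$, comparing $\Phi((S,S'))$ with $\Phi(S)$ gives
$$\mathbb E\big|\mathbb E[X|W,S,S']-V\big|^2\le4H(S'|W,S)+R/K .\tag{12}$$

**Step 3: Resampling one dither.** Let $W_k'$ be obtained like $W_k$, from a fresh dither $U_k'$. Define
$$V_k^+=\mathbb E[X|W,S,W_k'],\qquad q_k=\mathbb E|V_k^+-V|^2,\qquad r_k=H(W_k'|W,S,U_k').$$
Conditioning also on $U_k'$ changes neither $V$ nor $V_k^+$. We have
$$r_k\le H(W_k'|W_{<k},U_k')=H(W_k|W_{<k},U_k)=I(\Omega;W_k|W_{<k}),$$
so $\sum_kr_k\le3R$. For almost every fixed value of $U_k'$, the variable $W_k'$ is a function of $\Omega$ with finite entropy. Averaging (12) over that value gives $q_k\le4r_k+R/K$, so $\sum_kq_k\le13R$.

Now condition on $(W,S,U_k')$. Let $p_1\ge p_2\ge\cdots$ be the probabilities of the values of $W_k'$, and let $d_1,d_2,\dots$ be the corresponding values of $V_k^+-V$. Since $\sum_jp_jd_j=0$,
$$\sum_jp_j|d_j|\le2\sum_{j\ge2}p_j|d_j|\le2\Big((1-p_1)\sum_jp_j|d_j|^2\Big)^{1/2}.$$
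Moreover, $1-p_1\le\log(1/p_1)\le-\sum_jp_j\log p_j$. By Cauchy–Schwarz, $\mathbb E|V_k^+-V|\le2\sqrt{r_kq_k}$.

Let $V^{(k)}$ be $V$ evaluated with $W_k'$ in place of $W_k$. By exchangeability, $(V^{(k)},V_k^+)$ has the same law as $(V,V_k^+)$. Hence
$$\sum_k\mathbb E|V-V^{(k)}|\le4\sqrt{39}\,R\le25R,\qquad\sum_k\mathbb E|V-V^{(k)}|^2\le52R .\tag{13}$$

**Step 4: Tensorization.** Let $O=sV+\xi$, and let $W_{-k}$ denote $W$ without its $k$th entry. The vector $V$ is a function of $(\Omega,W)$, and the $W_k$ are independent given $\Omega$. The chain rule therefore gives
$$I(V;O)\le I(\Omega;O)+\sum_kI(W_k;O\,|\,\Omega,W_{-k}).$$
By (11), the first term is at most $6R\min\{1,s^2\}$. It contributes at most $12R$ to $\mathcal J(V)$.

For the $k$th summand, apply Lemma 2(ii) conditionally on $(\Omega,W_{-k})$ with $v_0=V^{(k)}$, which is conditionally independent of $W_k$. After averaging, its contribution is at most
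$$\mathbb E\big[|V-V^{(k)}|\sqrt{2+2L_k}\big]\le\sqrt{2+2b}\;\mathbb E|V-V^{(k)}|+\sqrt{2\delta\,\mathbb E|V-V^{(k)}|^2}.$$
Summing over $k$ and using (10) and (13),
$$\mathcal J(V)\le12R+25R\sqrt{2+2b}+\sqrt{104K\delta R}\le110\,\mu_K(R).$$
Lemma 2(i) and (11) now give $\mathbb E\langle X,Y\rangle\le880\,\mu_K(R)$. ∎

## Appendix E: Proof of Theorem 4

**Lower bound.** Consider a code of rate at most $R$. By (1), $A\le A(R)$. Let $Y$ attain $G$, and put $\rho_i=|\mathbb E[X_i^\circ Y_i^\circ]|$. Then $\rho_i\le a_i$ by Cauchy–Schwarz, so $\boldsymbol\rho\in\mathcal B(R)$. Theorem 3 and (4) give $\sum_i\rho_i\le\mu_K(C_0^2R)$. Thus $A\le A(C_0^2R)$ and $G\le G_K(C_0^2R)$, and Lemma 1 gives the claim.

**Upper bound.** Let $\mathbf a$ and $\boldsymbol\rho$ attain $A(R)$ and $G_K(R)$, respectively. Both have squared norm at most $2R$. By Lemma 1, it suffices to construct a code with $A\ge A(R)$ and $G\ge G_K(R)$. Set
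$$m=\lceil128R\rceil,\qquad d=\max\Big\{0,\Big\lfloor\log_2\frac K{2m}\Big\rfloor\Big\},\qquad\Lambda^2=\sum_{t=1}^{d+1}\lambda_{tm}^2 .$$

*Strong components.* For $i\le\min(m,N)$, round $X_i^\circ$ to the nearest multiple of $\Delta_i=\sqrt{(1-a_i^2)(1-\rho_i^2)}\le1$. The index has entropy at most
$$\tfrac12\log\Big(2\pi e\big[(\Delta_i^{-1}+\tfrac12)^2+\tfrac1{12}\big]\Big)\le\log(1/\Delta_i)+2 .$$
Pack all these indices into one integer latent, at a rate of at most $2R+2m$.

The decoder draws $Y_i^\circ$ from the conditional law of $X_i^\circ$ given its index. The resulting correlation equals the variance of the conditional mean, which is at least
$$1-\Delta_i^2/4\ge\max\big\{\tfrac12(1+a_i^2),\ \tfrac12(1+\rho_i)\big\}.$$
If $m\ge N$, we are done. Otherwise,
$$A\ge\sum_{i\le m}\lambda_ia_i^2+\tfrac12\lambda_m(m-2R)\ge A(R),$$
because $\sum_{i>m}\lambda_ia_i^2\le2R\lambda_m$. Likewise, $\sum_{i\le m}\rho_i\le\sqrt{2Rm}\le m/2$, so these components contribute at least
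$$\sum_{i\le m}\lambda_i\rho_i+\tfrac14m\lambda_m\tag{14}$$
to $\mathbb E\langle X,Y\rangle$.

*Weak components.* Form the $m$ blocks $\{j+m,j+2m,\dots,j+dm\}\cap\{1,\dots,N\}$, for $j=1,\dots,m$. For each nonempty block $B$ and each sign vector $\epsilon\in\{\pm1\}^B$, use the latent
$$Z_{B,\epsilon}=2^{-|B|}\,\mathbf 1\Big\{\sum_{i\in B}\lambda_i\epsilon_iX_i^\circ>0\Big\}.$$
If $d=0$, all blocks are empty. If $d\ge1$, the total number of latents is at most $1+m2^d\le K$.

Call $\epsilon$ *active* if its dither is at least $1-2^{-|B|}$. An active latent transmits its indicator, and an inactive one transmits zero. On average, one latent per block is active, so each block costs at most $\log2$. The total rate is at most $2R+(2+\log2)m\le350R+3$.

With probability at least $1-1/e$, a block has an active sign vector. The decoder then picks one uniformly, reads the sign $\beta$ of $\sum_{i\in B}\lambda_i\epsilon_iX_i^\circ$, and outputs $Y_i^\circ=\beta\epsilon_i|\xi_i|$ with fresh standard Gaussians $\xi_i$. The chosen $\epsilon$ is uniform and independent of $X$, and $\beta$ is a fair sign independent of $\epsilon$. The output on $B$ is therefore standard Gaussian. On this event,
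$$\mathbb E\sum_{i\in B}\lambda_iX_i^\circ Y_i^\circ=\frac2\pi\Big(\sum_{i\in B}\lambda_i^2\Big)^{1/2}.$$
All remaining outputs are fresh Gaussians, so that $Y\sim p_X$.

Every block has $\sum_{i\in B}\lambda_i^2\ge\Lambda^2-\lambda_m^2$, and $\frac2\pi(1-1/e)>\frac14$. Together with (14), this gives
$$G\ge\sum_{i\le m}\lambda_i\rho_i+\frac m4\Big(\lambda_m+\sqrt{\Lambda^2-\lambda_m^2}\Big)\ge\sum_{i\le m}\lambda_i\rho_i+\frac{m\Lambda}4 .\tag{15}$$

*Comparison.* Since $K\le4m2^d$, inequality (4) gives
$$\mu_K(R)\le\sqrt{Rm\log(e+K/m)}\le\sqrt{2Rm(d+1)} .$$
Also, $\lambda_{(d+1)m}\le\Lambda/\sqrt{d+1}$. Using Cauchy–Schwarz for $m<i\le(d+1)m$ and the $\ell^1$ constraint for larger $i$,
$$\sum_{i>m}\lambda_i\rho_i\le\sqrt{2Rm}\,\Lambda+\lambda_{(d+1)m}\,\mu_K(R)\le2\sqrt{2Rm}\,\Lambda\le\frac{m\Lambda}4 .\tag{16}$$
Inequalities (15) and (16) give $G\ge G_K(R)$. ∎

For Remark 3, take $d=N$, draw one sign vector per block from the common randomness, and send the corresponding bit. The $\ell^1$ term in (16) vanishes, so the argument applies to every $\boldsymbol\rho\in\mathcal B(R)$. By (1) and Lemma 1, the resulting distortion is at most $D(R,P)$.
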